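\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{An elementary proof of low-rank tensor structure preservation
  in fractional operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Let $0<\alpha<1$, and let $\mathcal A$ be a Kronecker sum of positive
  self-adjoint operators with a bounded inverse. A theorem of Casulli and Robol
  states that $\mathcal A^{-\alpha}c$ can be approximated with error
  $\mathcal O(e^{-\frac{\pi}{2}\sqrt{\alpha N}})$ by a tensor whose CP, Tucker
  and TT ranks are at most $N$ times those of $c$. We prove this theorem by
  first-year calculus and the spectral theorem. The exponential sum for
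  $z^{-\alpha}$ over $[1,\infty)$ is built by Lagrange interpolation at geometric
  progressions of ratio two, and each progression divides the error by eight.
  No complex analysis, Fourier analysis or quadrature theorem is involved.
  Independently, we give a short derivation of the explicit error bounds for the
  sinc rule of Casulli and Robol, suitably normalized, for tolerances
  $\epsilon\le e^{-\pi^2/4}$.
\end{abstract}

\section{Introduction}

The subject of this note is the equation $\mathcal A^{\alpha}x=c$, where
$0<\alpha<1$ and $\mathcal A$ is the \emph{Kronecker sum}
\begin{equation}\label{eq:kronsum}
  \mathcal A=\bigoplus_{i=1}^d A_i
  =A_1\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes A_d
\end{equation}
of positive self-adjoint operators. We assume that $\mathcal A^{-1}$ is bounded.
The model case is the fractional Dirichlet Laplacian on $[0,1]^d$, before or
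after discretization. For large $d$ the solution can only be stored in compressed
form, so one needs to know that a low-rank right hand side leads to a solution
close to a low-rank tensor.

For $\alpha=1$ this is a known consequence of approximating $1/z$ by exponential
sums \cite{grasedyck,kressner}. Casulli and Robol \cite{cr} treated $0<\alpha<1$.
Their Theorem~3.7 gives an error $\mathcal O(e^{-\frac\pi2\sqrt{\alpha N}})$ when
the ranks are allowed to grow by a factor $N$.\footnote{Numbers of results in
\cite{cr} refer to the arXiv version of August 2022.} It rests on their
Theorem~2.8, an error bound for a sinc quadrature approximation of $z^{-\alpha}$
over $[1,\infty)$, which in turn rests on five lemmas.

The scalar problem has a literature of its own. The shortest earlier argument
known to us that reaches the rate above is the one of Beylkin and Monz\'on
\cite{bm}, in the presentation of McLean \cite{mclean}. It combines Poisson
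summation with a contour estimate of the Gamma function along vertical lines.
Other constructions use Gauss quadrature on dyadic intervals \cite{jiang,li}.
Braess and Hackbusch \cite{bh} obtained the exponent $\pi\sqrt{\alpha N}$, and
Darrow \cite[Theorem~3.2]{darrow} has recently shown that the best possible
leading exponent is $\pi\sqrt{2\alpha N}$. Thus the rate in this note is not new;
our aim is a simpler proof.

In this work, we reduce the scalar problem to two facts: a derivative vanishes at
an interior extremum, and $(u-1)(2-u)\le\frac14$. The first yields a product bound
for approximating one exponential by others. This bound is due to von Golitschek
\cite{golitschek}, who used it to prove M\"untz's theorem, and we reprove it in a
few lines. The second shows that two exponents $\beta,2\beta$ reduce the product
by a factor $8$ on the whole interval between them. It then suffices to superpose
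geometric progressions of ratio two. Integrating a M\"untz-type product against a
Laplace measure goes back to Kammler \cite{kammler}, who worked in $L^2$. What we
add is the arrangement of the exponents, which makes the product trivial to
estimate and is still efficient enough for the constant $\pi/2$.

The note is organized in the following way. Sections~\ref{sec:one}
and~\ref{sec:power} contain the whole construction of the exponential sum.
Section~\ref{sec:sinc}, which is not needed for the rest, shortens the analysis of
the particular sinc rule of \cite{cr}. Section~\ref{sec:lowrank} deduces the
low-rank theorem and compares the proof with earlier ones, and
Section~\ref{sec:conclusions} concludes.

\section{Exponential sums}

Throughout, $0<\alpha<1$. An \emph{exponential sum} with $N$ terms is a function
$\sum_{j=1}^N\alpha_je^{-\beta_j\xi}$ with real weights $\alpha_j$ and exponents
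$\beta_j>0$. We start from Euler's integral
\begin{equation}\label{eq:euler}
  \xi^{-\alpha}=\int_0^\infty e^{-t\xi}\,d\mu(t),\qquad
  d\mu(t):=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\,dt .
\end{equation}
For $s>0$ and $\xi\ge1$ we have
\begin{equation}\label{eq:mu}
  \mu((0,s])=\frac{s^\alpha}{\Gamma(1+\alpha)}\le\frac87\,s^\alpha,
  \qquad
  \int_s^\infty e^{-t\xi}\,d\mu(t)\le e^{-s}.
\end{equation}
The first bound holds because $\Gamma>\frac78$ on the positive axis. For the
second, set $t=s+u$ and use $(s+u)^{\alpha-1}\le u^{\alpha-1}$.

\subsection{Interpolating a single exponential}\label{sec:one}

The following is von Golitschek's estimate \cite{golitschek} (see also
\cite[Section~2.2]{almira}), written as a bound on an interpolation error.

\begin{lemma}\label{lem:product}
  Let $\beta_1,\dots,\beta_n>0$ be distinct, where $n\ge0$, and let
  $\ell_j(t)=\prod_{i\ne j}\frac{t-\beta_i}{\beta_j-\beta_i}$ be their Lagrange
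  polynomials. Then, for all $t>0$ and $\xi\ge0$,
  \[
    \Big|e^{-t\xi}-\sum_{j=1}^n\ell_j(t)\,e^{-\beta_j\xi}\Big|
    \le\prod_{j=1}^n\Big|1-\frac{t}{\beta_j}\Big|.
  \]
\end{lemma}

\begin{proof}
  Fix $t$, and call $R_n(\xi)$ the difference on the left. Clearly
  $|R_0|\le1$. Let $n\ge1$, and let $\tilde\ell_j$ be the Lagrange polynomials of
  $\beta_1,\dots,\beta_{n-1}$. Since
  $(\beta_n-\beta_j)\ell_j(t)=(\beta_n-t)\tilde\ell_j(t)$ for $j<n$, we have
  \[
    R_n'+\beta_nR_n=(\beta_n-t)R_{n-1}.
  \]
  The function $R_n$ tends to zero at infinity, and $R_n(0)=1-\sum_j\ell_j(t)=0$.
  Hence $|R_n|$ attains its maximum over $[0,\infty)$ at a point where $R_n'=0$.
  At that point $R_n=(1-t/\beta_n)R_{n-1}$, and the claim follows by induction.
\end{proof}

We shall take the nodes in pairs $\beta,2\beta$ that enclose $t$. Writing
$u=t/\beta\in[1,2]$, such a pair contributes the factor
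\begin{equation}\label{eq:eighth}
  \Big|1-\frac t\beta\Big|\cdot\Big|1-\frac t{2\beta}\Big|
  =\frac{(u-1)(2-u)}{2}\le\frac18 .
\end{equation}

\subsection{Approximating $z^{-\alpha}$ over $[1,\infty)$}\label{sec:power}

A geometric progression of ratio two supplies an enclosing pair for every $t$ in
its range. We use $m$ such progressions, of increasing lengths. Moving toward
$t=0$, we lose one of them each time $\mu((0,t])$ drops by a factor $8$, so the
two effects cancel.

\begin{theorem}\label{thm:expsum}
  Let $0<\alpha<1$. For every integer $m\ge1$ there is an exponential sum $f$
  with at most $3m(m+3)/(2\alpha)$ terms such that
  \begin{equation}\label{eq:m-bound}
    |\xi^{-\alpha}-f(\xi)|\le3m(m+1)\,8^{-m},\qquad\xi\ge1.
  \end{equation}
  In particular, there is an absolute constant $K$ such that for every
  $N\in\mathbb N$ some exponential sum $f_N$ with at most $N$ terms satisfies
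  \begin{equation}\label{eq:N-bound}
    |\xi^{-\alpha}-f_N(\xi)|\le Ke^{-\frac\pi2\sqrt{\alpha N}},\qquad\xi\ge1.
  \end{equation}
\end{theorem}

\begin{proof}
  Let $T=m\log8$. Set $t_k=T\,8^{-k/\alpha}$ for $0\le k\le m$, and $t_{m+1}=0$.
  As exponents we take the points of the progressions
  \[
    G_i=\big\{\,T\,2^{\,i/m-j}\ :\ j=0,1,\dots,\lceil3i/\alpha\rceil+1\,\big\},
    \qquad i=1,\dots,m.
  \]
  These are disjoint, since the numbers $i/m$ are distinct modulo $1$. Together
  they have at most $\sum_{i=1}^m(3i/\alpha+3)\le3m(m+3)/(2\alpha)$ points.
  Moreover, $\min G_i\le t_i$ and $\max G_i>T$.

  Let $t\in(t_{k+1},t_k]$, where $0\le k\le m$. Each of $G_{k+1},\dots,G_m$
  contains exactly one pair $\beta,2\beta$ with $\beta<t\le2\beta$. Let
  $p_t(\xi)$ be the sum in Lemma~\ref{lem:product} for these $2(m-k)$ nodes, so
  that $p_t=0$ if $k=m$. By the lemma and \eqref{eq:eighth},
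  \[
    |e^{-t\xi}-p_t(\xi)|\le8^{k-m}.
  \]
  The coefficients of $p_t$ are piecewise polynomial in $t$. Hence
  $f(\xi):=\int_0^Tp_t(\xi)\,d\mu(t)$ is an exponential sum with exponents in
  $G_1\cup\dots\cup G_m$. For $\xi\ge1$, \eqref{eq:euler} and \eqref{eq:mu} give
  \[
    |\xi^{-\alpha}-f(\xi)|
    \le\sum_{k=0}^m8^{k-m}\cdot\frac87\,T^\alpha8^{-k}+e^{-T}
    =\Big(\frac87(m+1)T^\alpha+1\Big)8^{-m}.
  \]
  Since $\frac87T^\alpha\le\frac87T<\frac52m$, this proves \eqref{eq:m-bound}.

  Given $N$, take the largest integer $m\ge0$ with $3m(m+3)\le2\alpha N$, and let
  $f_N=f$ (with $f_N=0$ if $m=0$). The error is at most $3(m+1)^28^{-m}$. By
  maximality $\alpha N<\frac32(m+3)^2$, and since $\frac\pi2\sqrt{3/2}<\log7$ we
  get $e^{\frac\pi2\sqrt{\alpha N}}\le7^{m+3}$. Therefore \eqref{eq:N-bound} holds
  with $K=3\cdot7^3\sup_{m\ge0}(m+1)^2(7/8)^m<\infty$.
\end{proof}

\begin{remark}
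  There is some room in \eqref{eq:N-bound}. The same choice of $m$ gives the error
  $\mathcal O\big((1+\alpha N)\,2^{-\sqrt{6\alpha N}}\big)$, and
  $\sqrt6\log2\approx1.70>\pi/2$. This is why no logarithmic factor appears in
  \eqref{eq:N-bound}.
\end{remark}

\subsection{Sinc quadrature}\label{sec:sinc}

Theorem~\ref{thm:expsum} is all that the low-rank theorem requires. However,
\cite[Theorem~2.8]{cr} also gives explicit bounds for one particular rule, and we
now show that these have a short proof as well. Let
\[
  \varphi(\tau):=\log(1+e^\tau),\qquad
  g(\tau):=\frac{\varphi'(\tau)\,e^{-\xi\varphi(\tau)^{1/\alpha}}}{\Gamma(1+\alpha)},
  \qquad
  E(\xi):=h\sum_{j=-N_-}^{N_+}g(jh),
\]
with principal branches. The substitution $t=\varphi(\tau)^{1/\alpha}$ in
\eqref{eq:euler} shows that $\int_{\mathbb R}g=\xi^{-\alpha}$, and $E$ is an
exponential sum with positive weights. We write
$\mathcal D_\delta=\{|\Im\tau|\le\delta\}$ and
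$\norm g_{\mathcal D_\delta}=\int_{\partial\mathcal D_\delta}|g(\tau)|\,|d\tau|$.
The half-width $\delta$ is called $d$ in \cite{cr}.

Like \cite{cr}, we use the classical bound for the trapezoidal rule
(\cite[Theorem~5.2]{msw}, quoted in \cite[Theorem~3]{mclean}). If $g$ is analytic
on $\mathcal D_\delta$, tends to zero uniformly there as $|\Re\tau|\to\infty$, and
has $\norm g_{\mathcal D_\delta}<\infty$, then for every $h>0$
\begin{equation}\label{eq:trap}
  \Big|\int_{\mathbb R}g-h\sum_{j\in\mathbb Z}g(jh)\Big|
  \le\frac{\norm g_{\mathcal D_\delta}}{e^{2\pi\delta/h}-1}.
\end{equation}
The work lies in estimating $g$. The next lemma takes the place of
\cite[Lemmas~2.2--2.5]{cr}, and allows a strip almost four times as wide.

\begin{lemma}\label{lem:sector}
  Let $0<\delta<\pi\alpha/2$ and $\xi>0$. Then $g$ satisfies the hypotheses of
  \eqref{eq:trap}, and
  \[
    \norm g_{\mathcal D_\delta}\le
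    \frac{2}{\cos\delta\,\big(\xi\cos(\delta/\alpha)\big)^{\alpha}}.
  \]
\end{lemma}

\begin{proof}
  The sector $S=\{z\ne0:|\arg z|\le\delta\}$ is a convex cone, closed under
  inversion. For $\tau=x+iy\in\mathcal D_\delta$ it contains $1$ and
  $e^{\pm\tau}$. Hence it contains $1+e^\tau$ and
  $\varphi'(\tau)=1/(1+e^{-\tau})$, and therefore also
  $\varphi(\tau)=\int_{-\infty}^x\varphi'(s+iy)\,ds$. In particular, $g$ is
  analytic on $\mathcal D_\delta$.

  Fix $y$ and let $r(x)=\Re\varphi(\tau)=\log|1+e^\tau|$. Since
  $\varphi',\varphi\in S$, we have $r'\ge|\varphi'|\cos\delta$ and
  $\Re(\varphi^{1/\alpha})\ge r^{1/\alpha}\cos(\delta/\alpha)$. Thus
  \[
    |g(x+iy)|\le
    \frac{r'(x)\,e^{-\xi\cos(\delta/\alpha)\,r(x)^{1/\alpha}}}
         {\Gamma(1+\alpha)\cos\delta}.
  \]
  As $r$ increases from $0$ to $\infty$, integrating in the variable $r$ for
  $y=\pm\delta$ gives the stated bound. The uniform decay follows from
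  $r\ge x$ and $r'\le|\varphi'|\le\min\{1,e^x\}$.
\end{proof}

\begin{theorem}\label{thm:sinc}
  Let $0<\alpha<1$, $0<\delta<\pi\alpha/2$ and $0<\epsilon<1$. Set
  $L=\log(\epsilon^{-1})$ and $h=2\pi\delta/L$, and choose integers $N_-\ge L/h$
  and $N_+\ge L^\alpha/h$. Then, for $\xi\ge1$,
  \begin{equation}\label{eq:sinc1}
    |\xi^{-\alpha}-E(\xi)|\le
    \Big(\frac{\norm g_{\mathcal D_\delta}}{1-\epsilon}+\frac{15}7\Big)\epsilon .
  \end{equation}
  If moreover $\delta\le\pi\alpha/8$ and $\epsilon\le e^{-\pi^2/4}$, then, with
  $\beta=\cos(2\delta/\alpha)$,
  \begin{equation}\label{eq:sinc2}
    |\xi^{-\alpha}-E(\xi)|\le
    \min\Big\{\norm g_{\mathcal D_\delta}+\frac1h+\frac1{\beta h^{1/\alpha}},\ 5\Big\}
    \,\epsilon .
  \end{equation}
\end{theorem}

\begin{proof}
  By \eqref{eq:trap}, the infinite sum has error at most
  $\norm g_{\mathcal D_\delta}\,\epsilon/(1-\epsilon)$. On the real line
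  $0<g(x)\le\frac87e^x$, and $g(x)\le e^{-x^{1/\alpha}}/\Gamma(1+\alpha)$ for
  $x\ge0$. Both majorants are monotone, so by \eqref{eq:mu} the omitted terms add
  up to at most
  \[
    \frac87\int_{-\infty}^{-L}e^x\,dx
    +\int_{L^\alpha}^\infty\frac{e^{-x^{1/\alpha}}}{\Gamma(1+\alpha)}\,dx
    =\frac87\,\epsilon+\int_L^\infty e^{-t}\,d\mu(t)\le\frac{15}7\,\epsilon .
  \]
  This proves \eqref{eq:sinc1}.

  Under the additional assumptions,
  $\norm g_{\mathcal D_\delta}\le2/\cos^2(\pi/8)<2.35$ and
  $\epsilon/(1-\epsilon)<0.1$. So the bracket in \eqref{eq:sinc1} is less than
  $\norm g_{\mathcal D_\delta}+2.4<5$. Finally, put
  $\theta=2\delta/\alpha\le\pi/4$. Then $h\le4\theta/\pi\le1$, and
  \[
    \frac1h+\frac1{\beta h^{1/\alpha}}
    \ge\frac\pi4\cdot\frac{1+\sec\theta}{\theta}\ge1+\sqrt2>2.4,
  \]
  because $(1+\sec\theta)/\theta$ decreases on $(0,\pi/4]$, where
  $\theta\tan\theta<1$.
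\end{proof}

\begin{remark}
  The values in \cite[Theorem~2.8]{cr} are $N_-=L/h$ and $N_+=(L/\beta)^\alpha/h$,
  which are admissible here once rounded up. The first bound of that theorem is
  the first entry of the minimum in \eqref{eq:sinc2}. The second exceeds
  $2(1+\log2+\frac78)\epsilon>5\epsilon$, so it follows too. We have made two
  necessary corrections to the printed statement. The factor $1/\Gamma(1+\alpha)$
  has to be included in $g$. Also, the first bound cannot hold for all
  $\epsilon$: as $\epsilon\to1$ the term $hg(0)$ diverges, while the bound stays
  bounded. We have therefore imposed on it the restriction
  $\epsilon\le e^{-\pi^2/4}$ that \cite{cr} imposes on the second.

  For fixed $\alpha$ and $\delta$, this rule has
  $N=(L^2+\mathcal O(L^{1+\alpha}))/(2\pi\delta)$ terms as $\epsilon\to0$. Hence
  $N\sim L^2/(2\pi\delta)$ and $\epsilon=e^{-(1+o(1))\sqrt{2\pi\delta N}}$. For
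  $\delta\le\pi\alpha/8$, the bound $\mathcal O(e^{-\sqrt{2\pi\delta N}})$ with no
  loss at all is attained by the sum of Theorem~\ref{thm:expsum}, and also by the
  sinc rule run with $2\delta$ in place of $\delta$.
\end{remark}

\section{Low-rank approximability}\label{sec:lowrank}

We return to $\mathcal A^\alpha x=c$. Let $A_i$ act on a Hilbert space $H_i$. We
write $X$ and $C$ for $x$ and $c$ regarded as tensors in
$H_1\otimes\dots\otimes H_d$, and $\norm{\cdot}_F$ for the norm of this space. For
matrices, $H_i=\mathbb C^{n_i}$ and this is the Frobenius norm. For unbounded
$A_i$, the operator $\mathcal A$ is the self-adjoint closure of
\eqref{eq:kronsum}. The summands in \eqref{eq:kronsum} commute, and
\begin{equation}\label{eq:semigroup}
  e^{-t\mathcal A}=e^{-tA_1}\otimes\dots\otimes e^{-tA_d},\qquad t\ge0 .
\end{equation}

\subsection{Low-rank tensor formats}

The \emph{CP rank} of $C$ is the least number of terms in a representation
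$C=\sum_ku_{k,1}\otimes\dots\otimes u_{k,d}$. For a set $J$ of indices, let
$r_J(C)$ be the rank of the corresponding matricization. Equivalently, it is the
least number of terms in a representation $C=\sum_ku_k\otimes v_k$ with
$u_k\in\bigotimes_{i\in J}H_i$ and $v_k\in\bigotimes_{i\notin J}H_i$. The
\emph{multilinear (Tucker) rank} \cite{lathauwer} is the tuple of the
$r_{\{i\}}(C)$ for $1\le i\le d$. The \emph{TT-rank} \cite{oseledets} is the tuple
of the $r_{\{1,\dots,i\}}(C)$ for $1\le i<d$.

\begin{lemma}\label{lem:ranks}
  If $\mathcal B$ is a sum of at most $N$ Kronecker products
  $B_1\otimes\dots\otimes B_d$ of bounded operators, then each of the above ranks
  of $\mathcal BC$ is at most $N$ times the same rank of $C$.
\end{lemma}

\begin{proof}
  A Kronecker product maps a representation of either kind to one of the same
  kind and length. Add the resulting representations.
\end{proof}

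\subsection{Low-rank approximation in the positive definite case}

We can now prove \cite[Theorem~3.7]{cr}, with a constant that does not depend on
$\alpha$, on $d$, or on the spaces $H_i$.

\begin{theorem}\label{thm:lowrank}
  Let $0<\alpha<1$, and let $A_1,\dots,A_d$ be positive self-adjoint operators,
  possibly unbounded. Assume that $\mathcal A=\bigoplus_{i=1}^dA_i$ has a bounded
  inverse, and let $\lambda_{\min}>0$ be the bottom of its spectrum. Let
  $X=\mathcal A^{-\alpha}C$. For every $N\in\mathbb N$ there is a tensor $X_N$
  with
  \[
    \norm{X-X_N}_F\le
    K\lambda_{\min}^{-\alpha}\,e^{-\frac\pi2\sqrt{\alpha N}}\,\norm C_F,
  \]
  where $K$ is the absolute constant of Theorem~\ref{thm:expsum}, and such that:
  \begin{itemize}
    \item CP rank at most $r$ for $C$ implies CP rank at most $Nr$ for $X_N$;
    \item multilinear rank at most $(r_1,\dots,r_d)$ for $C$ implies multilinear
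      rank at most $(Nr_1,\dots,Nr_d)$ for $X_N$;
    \item TT-rank at most $(r_1,\dots,r_{d-1})$ for $C$ implies TT-rank at most
      $(Nr_1,\dots,Nr_{d-1})$ for $X_N$.
  \end{itemize}
\end{theorem}

\begin{proof}
  Take $f_N$ from Theorem~\ref{thm:expsum}, and set
  $X_N=\lambda_{\min}^{-\alpha}f_N(\mathcal A/\lambda_{\min})\,C$. The spectrum of
  $\mathcal A/\lambda_{\min}$ lies in $[1,\infty)$, so the error bound follows
  from \eqref{eq:N-bound} and the spectral theorem. By \eqref{eq:semigroup},
  $f_N(\mathcal A/\lambda_{\min})$ is a sum of at most $N$ Kronecker products, and
  Lemma~\ref{lem:ranks} gives the rank bounds.
\end{proof}

\subsection{Connection with earlier proofs}

The passage from exponential sums to tensors is the standard one
\cite{cr,grasedyck,kressner}, so the proofs differ only in the scalar step.

The trapezoidal proofs \cite{bm,cr,mclean} change variables, continue the
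integrand into the complex plane, and estimate it there. They then apply Poisson
summation or \eqref{eq:trap}, and balance the step size against two truncation
errors. The proof of Theorem~\ref{thm:expsum} stays on the positive axis and has a
single parameter. Its only tool is Lemma~\ref{lem:product}, whose proof is
included above. It does not even use the smoothness of the density of $\mu$, only
the bounds \eqref{eq:mu}. Unlike composite Gauss rules \cite{jiang,li}, it needs
neither orthogonal polynomials nor a quadrature remainder formula.

The closest constructions are Kammler's and Rokhlin's. Kammler \cite{kammler}
(see \cite[Theorem~1.3]{koyama}) bounds an $L^2$ error by integrating
$(2t)^{-1/2}\prod_j|t-\beta_j|/(t+\beta_j)$ against a measure on a compact
subinterval of $(0,\infty)$. Rokhlin \cite{rokhlin} (see also \cite{kunis})
interpolates $e^{-t\xi}$ at Chebyshev points of dyadic intervals. There, the
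standard bound gains a factor $4$ for each node per dyadic interval, and the count
in Section~\ref{sec:power} would give the constant $2\log2<\pi/2$. In our
arrangement each node serves two adjacent intervals, and the gain is a factor $8$.
Finally, thinning out geometric nodes toward a singularity is a familiar idea,
known as tapering \cite{tnw}; it is also used in \cite{darrow}.

\section{Conclusions and outlook}\label{sec:conclusions}

The low-rank approximability theorem of \cite{cr}, with its rate
$e^{-\frac\pi2\sqrt{\alpha N}}$, follows from one interpolation inequality and a
count of the points in $m$ geometric progressions. The explicit bounds for the
sinc rule of \cite{cr} follow from the classical trapezoidal estimate, once one
observes that $\log(1+e^\tau)$ and its derivative lie in the same sector.

The sum of Theorem~\ref{thm:expsum} was designed for the proof. Its rate is not
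optimal, and we do not claim that its weights are positive, so quadrature remains
the natural choice for computations. It would be interesting to know whether an
equally elementary argument can reach the optimal exponent of \cite{darrow}.

\end{document}
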